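# How Many Derivatives Does Imitation Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of offline imitation learning grows with the horizon $T$ when the learner sees $p$ derivatives of the expert policy. We consider dynamics with bounded first and second derivatives, and experts that are incrementally input-to-state stable with gain $x^{1/r}$. Polynomially many demonstrations suffice if and only if $p+1>r$. The sufficient condition behind Taylor Series Imitation Learning (TaSIL) is therefore necessary for every algorithm. Below this threshold, Jacobians still remove exponential compounding. For $1\le p<r-1$ the minimax sample complexity is $\exp(\Theta(T^{1-1/k}))$, where $k>1$ solves
$$2^k+1=\Big(2+\frac1{r-1}\Big)^k .$$
The exponent does not depend on $p$. We also resolve the critical order $p=r-1$, and show that TaSIL attains the optimal exponent in every case. The main tool is a sharp bound on how fast the linearization of a Hölder-stable nonlinear system can grow.

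## 1 Introduction

Offline imitation learning (IL) trains a policy on states visited by an expert and then runs it on states of its own making. In continuous control, small training errors can grow exponentially in the horizon, even when the expert stabilizes the system [Simchowitz et al., 2025].

Pfrommer, Zhang, Tu and Matni [2022] proposed TaSIL, which counters this by matching the expert's derivatives as well as its actions. Suppose input perturbations of size $x$ move the expert's closed loop by $O(x^{1/r})$. They proved that matching $p$ derivatives controls the imitation gap, uniformly in the horizon, whenever $p+1>r$. Their experiments degrade near the predicted thresholds.

Their stated aim was to characterize when offline IL is learnable, and a sufficient condition leaves two questions open. Could a better algorithm, with memory, randomization or adaptation during deployment, use fewer derivatives? And what do derivatives achieve when there are too few? The second question matters because tensors of order three and above are rarely affordable, and $r$ is rarely known.

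**Contributions.** We answer both questions for all $p\ge0$ and $r\ge1$. Let $n_p(T)$ be the minimax number of demonstrations needed to reach a fixed small imitation gap. For $r>2$, let $\alpha=1-1/k$, with $k$ as in the abstract. We prove:

| Order of the data | $\log n_p(T)$ |
|---|---|
| $p=0$ | $\Theta(T)$ |
| $1\le p<r-1$ | $\Theta(T^{\alpha})$ |
| $2\le p=r-1$ | $\Theta(T^{\alpha/(1+\alpha)})$ |
| $p=1,\ r=2$ | $\Theta(\log^2T)$ |
| $p>r-1$ | $O(\log T)$ |

The first row is a version of a result of Simchowitz et al. [2025], and the last follows from the analysis of Pfrommer et al. [2022]. To our knowledge, both the upper and the lower bounds in the three middle rows are new.

For example, take $r=4$. Actions alone require $\exp(\Theta(T))$ demonstrations. Jacobians reduce the power of $T$ to about $0.419$, and Hessians leave it there. Third derivatives reduce it to about $0.295$. Fourth derivatives make the problem polynomial.

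### 1.1 Related work

**Imitation learning.** DAgger [Ross et al., 2011] avoids compounding by querying the expert interactively. Tu et al. [2022] instead constrain the learned closed loop to be stable. Zhang et al. [2025] analyze action chunking and noise injection under exponential stability, which falls under $r=1$ here. Aboudonia and Hovakimyan [2026] add distributional robustness and safety to TaSIL. Cheng et al. [2026] supervise time derivatives of actions and obtain a deviation bound that is exponential in time. None of these works identifies the necessary order of derivative.

**Lower bounds.** The closest work is Simchowitz et al. [2025]. For open-loop unstable dynamics, they prove exponential compounding for every learner that sees only expert states and actions. We borrow their plan of placing a regression problem at the first step and hiding what happens away from the demonstrations. Their experts are exponentially stabilizing, so Jacobians would remove the compounding in their examples. The use of fresh random gains to defeat feedback goes back at least to Athans et al. [1977].

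**Stability and growth of derivatives.** Our upper bound is a quantitative form of the classical argument for instability by linearization [Henry, 1981]. It resembles the growth gap of Polterovich and Sodin [2004]: derivatives of the iterates of a $C^2$ interval diffeomorphism grow either exponentially or at most quadratically. Borichev [2004] treats lower regularity. Those results concern one invertible map of an interval. Ours concerns sequences of maps in any dimension, and its exponent comes from the stability modulus.

## 2 Problem formulation

Consider the system
$$x_{t+1}=f_t(x_t,u_t),\qquad x_0=\xi\sim\mathcal D,\qquad 0\le t<T,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The expert $\pi_\star=(\pi_{\star,t})_{t<T}$ is a deterministic state feedback, with trajectory $x_t^\star=x_t^\star(\xi)$. A policy $\pi$ started from the same $\xi$ has *imitation gap*
$$\Gamma_T(\xi;\pi)=\max_{t\le T}\|x_t^\pi-x_t^\star\|.$$
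Norms are Euclidean for vectors and operator norms for derivatives. Fix $L\ge1$, a real $r\ge1$ and an integer $s\ge2$.

**Assumption 2.1 (Regularity).** Each $f_t$ is $C^2$, with first and second derivatives bounded by $L$. The expert belongs to $\Pi_s$, the class of $C^s$ policies whose derivatives of orders $0,\dots,s$ are bounded by $L$. Expert trajectories stay in the ball of radius $LT$.

**Assumption 2.2 (Hölder $\delta$-ISS).** Take any expert trajectory starting in the support of $\mathcal D$, and any $0\le t_0\le t\le T$. Suppose $x_{i+1}=f_i(x_i,\pi_{\star,i}(x_i)+\Delta_i)$ for $i\ge t_0$, with $\|x_{t_0}-x^\star_{t_0}\|\le1$ and $\|\Delta_i\|\le1$. Then
$$\|x_t-x_t^\star\|\le L\|x_{t_0}-x_{t_0}^\star\|^{1/r}+L\max_{t_0\le i<t}\|\Delta_i\|^{1/r}.\tag{1}$$

This is local incremental input-to-state stability with Hölder comparison functions. We impose it from every starting time, whereas Pfrommer et al. [2022] impose it from time zero. The difference matters below the threshold, and Proposition 5.4(c) treats the weaker hypothesis. We do not require the first term of (1) to decay in time.

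An *order-$p$ learner*, for $0\le p<s$, receives $n$ independent expert trajectories. At every visited state it also receives $\partial_x^j\pi_{\star,t}(x_t^\star)$ for $0\le j\le p$. It knows the constants above but not the dynamics. It may output any measurable policy, including a randomized, history-dependent one.

Let $n_p(T,\varepsilon)$ be the least $n$ for which some order-$p$ learner has $\mathbb P(\Gamma_T>\varepsilon)\le1/10$ on every instance satisfying both assumptions. The probability is over the data, a fresh $\xi$ and the learner's randomness.

For $r\ge2$ write $b=1/(r-1)$, so that $rb=1+b$. For $r>2$ define $\alpha=\alpha(r)\in(0,1)$ by
$$\max_{0\le x\le1}\big\{2x^\alpha+(1-x)^\alpha\big\}=2+b.\tag{2}$$
Put $k=1/(1-\alpha)$. By Hölder's inequality the maximum equals $(2^k+1)^{1/k}$, and it is attained at $x_*=2^k/(2^k+1)$. This value decreases strictly from $3$ to $2$ as $k$ runs over $(1,\infty)$. Hence $\alpha(r)$ is well defined and increases from $0$ to $1$. For instance, $\alpha(3+\sqrt5)=1/2$.

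Define
$$g_r(\tau)=\begin{cases}\tau^\alpha,&r>2,\\ \log^2(1+\tau),&r=2,\end{cases}
\qquad
\Psi(T)=\begin{cases}T,&p=0,\\ T^\alpha,&1\le p<r-1,\\ T^{\alpha/(1+\alpha)},&2\le p=r-1,\\ \log^2(1+T),&p=1,\ r=2,\\ 1,&p>r-1.\end{cases}$$
Constants $c,C>0$ may change from line to line and never depend on $T$.

Section 3 bounds the gap along one trajectory, and Section 4 converts this into a sample-complexity bound. Section 5 gives matching lower bounds. All proofs are in the appendices.

## 3 Bounding the imitation gap with too few derivatives

Fix an expert trajectory. Let $A_t$ be the Jacobian of $x\mapsto f_t(x,\pi_{\star,t}(x))$ at $x_t^\star$, and set
$$\Phi(t,t_0)=A_{t-1}\cdots A_{t_0},\qquad G(\tau)=\max_{0\le t_0\le t\le T,\ t-t_0\le\tau}\|\Phi(t,t_0)\|.$$
When $r>1$, differentiating (1) gives no bound on $G$. Nevertheless, stability and bounded curvature together restrict its growth.

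**Theorem 3.1 (Growth of the linearization).** *Let Assumptions 2.1 and 2.2 hold with $r\ge2$. There is $C=C(r,L)$ such that, for all $\tau\ge1$,*
$$G(\tau)\le\exp\big(Cg_r(\tau)\big).$$

The bound is independent of dimension, and Lemma 5.1 shows that it is sharp up to $C$.

To see where (2) comes from, suppose the linearization amplifies a perturbation strongly. Stability requires a nonlinear term to cancel that growth. Such a term is amplified for a fraction $x$ of the time, squared, and then amplified for the remaining fraction. Its logarithmic gain is proportional to $2x^\alpha+(1-x)^\alpha$, and cancellation requires this to reach $2+b$.

Up to normalization, the $p$-TaSIL loss is
$$\ell_p(\xi;\pi)=\sum_{j=0}^p\max_{t<T}\big\|\partial_x^j(\pi_t-\pi_{\star,t})(x_t^\star(\xi))\big\|.$$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. There is $C_0=C_0(r,p,L)$ such that every $\pi\in\Pi_s$ with $\eta:=\ell_p(\xi;\pi)\le e^{-C_0\Psi(T)}$ satisfies*
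$$\Gamma_T(\xi;\pi)\le\eta^{1/(2r)}.$$
*Moreover, if $p\ge1$ and $r\ge2$, then for some $C=C(r,L)$,*
$$\Gamma_T(\xi;\pi)\le e^{Cg_r(T)}\eta\qquad\text{whenever }\eta\le e^{-2Cg_r(T)}.\tag{3}$$

By (3), Jacobian matching gives subexponential compounding for every finite $r$. The algorithm does not need to know $r$.

## 4 Generalization bounds for TaSIL of any order

Let $\Pi\subseteq\Pi_s$ contain the expert. The TaSIL estimator is any measurable choice
$$\hat\pi\in\arg\min_{\pi\in\Pi}\sum_{i=1}^n\ell_p(\xi_i;\pi).$$
Write $\mathcal N(\Pi,\eta)$ for the covering number of $\Pi$ in the pseudometric
$$\sum_{j=0}^p\max_{t<T}\sup_{\|x\|\le LT}\|\partial_x^j(\pi_t-\pi'_t)(x)\|.$$
A *$q$-parameter class* is a family $\{\pi_\theta:\theta\in[-1,1]^q\}\subseteq\Pi_s$ whose state derivatives of orders $0,\dots,s$ are $L$-Lipschitz in $\theta$ for the sup norm.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\varepsilon,\delta\in(0,1)$, and put $\eta=\min\{\varepsilon^{2r},e^{-C_0\Psi(T)}\}$. If*
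$$n\ge\frac2\delta\log\frac{2\mathcal N(\Pi,\eta/2)}\delta,$$
*then $\mathbb P(\Gamma_T(\xi;\hat\pi)>\varepsilon)\le\delta$. For fixed $\varepsilon$ and $\delta$, it suffices to take $n\ge T^{d+1}e^{C\Psi(T)}$ when $\Pi=\Pi_s$, and $n\ge Cq\Psi(T)$ for a $q$-parameter class.*

The statistical step is a standard covering argument [Haussler, 1992]. The new horizon dependence comes from Theorem 3.2.

## 5 Lower bounds for every algorithm

A hard instance should turn an error $y$ into an error $|y|^{1/r}$ as quickly as possible. A single map with bounded derivatives cannot do this for small $y$. A long chain of expanding linear maps violates (1). The next lemma achieves the full gain in the least time that Theorem 3.1 allows.

**Lemma 5.1 (Stable amplifiers).** *Let $r\ge2$. There are $C,\kappa,\lambda_0>0$, depending only on $r$, with the following property. For each $\lambda\ge\lambda_0$ there is a finite sequence of smooth maps of $\mathbb R^2$, each fixing the origin and with first and second derivatives bounded by $C$, such that:*

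*(a) Its length is at most $C\lambda^{1/\alpha}$ if $r>2$, and at most $e^{C\sqrt\lambda}$ if $r=2$.*

*(b) Every composition of consecutive maps sends points at distance $\rho$ to points at distance at most $C\max\{\rho,\rho^{1/r}\}$.*

*(c) The full composition sends $(y,0)$ to $(S(y),0)$, where $S'(0)\ge e^\lambda$ and*
$$|S(y)|\ge\min\{|y|^{1/r},e^{-\lambda}\}\qquad\text{whenever }|y|^{1/r}\ge e^{-\lambda-\kappa\sqrt\lambda}.$$
*For $r>2$ the second coordinate is not needed.*

The construction is recursive: an amplifier consists of a smaller amplifier, a contracting nonlinear map, and another smaller amplifier.

We place amplifiers between steps at which the expert has an unknown Taylor coefficient of order $p+1$. Each round then turns a deviation $y$ into one of order $|y|^{(p+1)/r}$, whatever the learner does. This gives the main result.

**Theorem 5.2 (Minimax sample complexity).** *Fix $r\ge1$, $p\ge0$, $s\ge\max\{2,p+1\}$, $d\ge2$ and $m\ge1$. There are $L_0,\varepsilon_0>0$ such that, for every fixed $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$, as $T\to\infty$,*
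$$\log n_p(T,\varepsilon)=\Theta(\Psi(T))\quad\text{if }p+1\le r,\qquad n_p(T,\varepsilon)=O(T^{d+1})\quad\text{if }p+1>r.$$
*The TaSIL estimator attains the upper bounds. Except when $(p,r)=(1,2)$, the same conclusions hold for $d=1$.*

In particular, the sample complexity is polynomial in $T$ exactly when $p+1>r$. Since $s$ is arbitrary, the obstruction is not a lack of smoothness in the expert. For $s>r$, one and the same problem class is easy at order $\lfloor r\rfloor$ and superpolynomially hard at every lower order.

The exponent $\alpha$ also governs parametric classes.

**Corollary 5.3.** *Let $1\le p<r-1$, with the other constants as in Theorem 5.2. For large $T$ and $C\log T\le q\le T$, the worst-case sample complexity over known $q$-parameter classes is $\Theta(qT^{\alpha})$.*

By comparison, $O(q)$ demonstrations suffice when $p+1>r$. We finally record how the lower bounds depend on the formulation.

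**Proposition 5.4.**

*(a) With one more state coordinate, the lower bounds of Theorem 5.2 hold for time-invariant dynamics and experts.*

*(b) Except for $(p,r)=(1,2)$, they hold even if the first term of (1) must decay to zero in $t-t_0$, uniformly in $T$.*

*(c) If (1) is required only for $t_0=0$, then $\log n_p(T,\varepsilon)=\Theta(T)$ whenever $p+1<r$.*

*(d) Let $2\le\sigma<r$ be an integer with $\sigma\le s$. If the dynamics must have bounded derivatives of orders $1,\dots,\sigma$, then $n_p(T,\varepsilon)\ge\exp(T^c)$ for large $T$ whenever $p+1\le r$.*

*The constants $L_0$ and $\varepsilon_0$ may differ between these statements.*

## 6 Conclusion

The condition $p+1>r$ is the exact boundary of polynomial learnability from $p$ expert derivatives. Below it, the first derivative reduces exponential compounding to a stretched exponential or less. Further derivatives do not change the exponent until the order reaches $r-1$.

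These are worst-case statements. The hard plants are not open-loop stable, and their inputs act only at selected times. We do not match the constants multiplying $\Psi(T)$. The exponent $\alpha(r)$ is exact for dynamics with two bounded derivatives, and the optimal exponent under stronger smoothness remains open.

## References

- A. Aboudonia and N. Hovakimyan. Distributionally robust and safe imitation learning. arXiv:2607.13436, 2026.
- M. Athans, R. Ku and S. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automatic Control*, 1977.
- A. Borichev. Distortion growth for iterations of diffeomorphisms of the interval. *Geom. Funct. Anal.*, 2004.
- P. Cheng, Y. Hou, Z. Zhou, Q. Zhang, C. Huang and X. Zhan. Higher-order action supervision makes a strong policy class. arXiv:2610.11175, 2026.
- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.
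- D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
- D. Pfrommer, T. Zhang, S. Tu and N. Matni. TaSIL: Taylor series imitation learning. arXiv:2205.14812, 2022.
- L. Polterovich and M. Sodin. A growth gap for diffeomorphisms of the interval. *J. Anal. Math.*, 2004.
- S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- M. Simchowitz, D. Pfrommer and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.
- S. Tu, A. Robey, T. Zhang and N. Matni. On the sample complexity of stability constrained imitation learning. *L4DC*, 2022.
- T. Zhang, D. Pfrommer, C. Pan, N. Matni and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

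## A Proofs for Section 3

Let $e_t=x_t-x_t^\star$ be the deviation of a trajectory with input perturbations $\Delta_t$. Assumption 2.1, the chain rule and Taylor's theorem give $\Lambda=\Lambda(L)\ge1$ such that
$$e_{t+1}=A_te_t+R_t,\qquad\|A_t\|\le\Lambda,\qquad\|R_t\|\le\Lambda(\|e_t\|^2+\|\Delta_t\|).\tag{4}$$
Unrolling the recursion gives
$$e_t=\Phi(t,t_0)e_{t_0}+\sum_{i=t_0}^{t-1}\Phi(t,i+1)R_i.\tag{5}$$

### A.1 Proof of Theorem 3.1

**Step 1: a comparison function.** We find a strictly increasing $\varphi$ on the nonnegative integers with $\varphi(0)=0$, $\varphi\le2g_r$ and
$$2\varphi(j)+\varphi(i-1-j)\le(2+b)\varphi(i)-c\log(1+i)\qquad(0\le j<i).\tag{6}$$

For $r=2$ we have $b=1$, and we take $\varphi(i)=\log^2(1+i)$. One of $j$ and $i-1-j$ is at most $(i-1)/2$. The left side of (6) is therefore at most
$$2\varphi(i)+\log^2\tfrac{1+i}2\le3\varphi(i)-\log2\cdot\log(1+i).$$

For $r>2$ take $\varphi(i)=2i^\alpha-i^{\alpha/2}$. Put $D_a(x)=2+b-2x^a-(1-x)^a$. By (2), $D_\alpha\ge0$ on $[0,1]$, and $D_\alpha$ is positive at both endpoints. The function $D_\alpha-D_{\alpha/2}$ is nonnegative, and positive in the interior. By compactness, $2D_\alpha-D_{\alpha/2}\ge c>0$ on $[0,1]$. With $x=j/i$,
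$$(2+b)\varphi(i)-2\varphi(j)-\varphi(i-j)=2i^\alpha D_\alpha(x)-i^{\alpha/2}D_{\alpha/2}(x)\ge c\,i^{\alpha/2}.$$
This implies (6) after decreasing $c$.

**Step 2: a convolution inequality.** Set $K=(2L)^{1+b}$, so that $K/2=LK^{1/r}$. Let $U(i)=e^{\mu\varphi(i)}$. By (6), we can fix $\mu=\mu(r,L)$ so large that $U(1)\ge K$ and, for all $i\ge1$,
$$\sum_{j<i}U(j)^2U(i-1-j)\le(1+i)^{1-c\mu}U(i)^{2+b}\le\frac{U(i)^{2+b}}{8\Lambda K}.\tag{7}$$

**Step 3: $G\le U$.** We have $G(0)=U(0)=1$. Suppose $\tau\ge1$ is the first index with $G(\tau)>U(\tau)$. Then there are $t_0$ and a unit vector $v$ with $\|\Phi(t_0+\tau,t_0)v\|>U(\tau)$.

Start the expert's closed loop, without input perturbations, from
$$e_{t_0}=\rho v,\qquad\rho=KU(\tau)^{-1-b}\le1.$$
Let $1\le i\le\tau$, and suppose $\|e_{t_0+j}\|\le2\rho U(j)$ for all $j<i$. This holds for $i=1$. By (4), (5), (7) and the minimality of $\tau$,
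$$\|e_{t_0+i}-\rho\,\Phi(t_0+i,t_0)v\|\le4\Lambda\rho^2\sum_{j<i}U(j)^2U(i-1-j)\le\frac{\rho^2U(i)^{2+b}}{2K}\le\frac{\rho U(i)}2.$$
For $i<\tau$ this gives $\|e_{t_0+i}\|\le2\rho U(i)$, so the induction continues. At $i=\tau$ it gives
$$\|e_{t_0+\tau}\|>\frac{\rho U(\tau)}2=\frac K2U(\tau)^{-b}=L\rho^{1/r},$$
which contradicts (1). Hence $G\le U\le e^{2\mu g_r}$. ∎

### A.2 Proof of Theorem 3.2

The rollout of $\pi$ is the expert's closed loop with $e_0=0$ and $\Delta_t=(\pi_t-\pi_{\star,t})(x_t^\star+e_t)$. Whenever $\|e_t\|\le1$, Taylor's theorem gives
$$\|\Delta_t\|\le\eta+2L\|e_t\|^{p+1}.\tag{8}$$
If $\eta=0$, the two trajectories coincide. So assume $\eta>0$. By increasing $C_0$, we may assume that $\eta$ is below any fixed constant.

**Case $p+1>r$.** This is the argument of Pfrommer et al. [2022]. Suppose $\|e_i\|\le L(2\eta)^{1/r}$ for $i\le t$. For small $\eta$, (8) gives $\|\Delta_i\|\le2\eta$ for $i\le t$. Then (1) gives $\|e_{t+1}\|\le L(2\eta)^{1/r}$. Thus $\Gamma_T\le L(2\eta)^{1/r}\le\eta^{1/(2r)}$.

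**Case $p=0$.** While $\|e_t\|\le1$, (4) and (8) give $\|e_{t+1}\|\le C(\|e_t\|+\eta)$. For $C_0$ large, induction gives $\Gamma_T\le e^{CT}\eta\le\eta^{1/2}$.

**Proof of (3).** Let $p\ge1$ and $\Lambda'=\Lambda(1+2L)$. By (4) and (8),
$$\|R_t\|\le\Lambda'(\eta+\|e_t\|^2)\qquad\text{whenever }\|e_t\|\le1.\tag{9}$$
Put $H=2\Lambda'TG(T)$, and suppose $H^2\eta\le1$. If $\|e_i\|\le H\eta\le\sqrt\eta$ for $i\le t$, then $\|R_i\|\le2\Lambda'\eta$ for $i\le t$. By (5), $\|e_{t+1}\|\le H\eta$. Hence $\Gamma_T\le H\eta\le\sqrt\eta$.

Theorem 3.1 gives $H\le e^{Cg_r(T)}$, which proves (3). It also settles the cases $1\le p<r-1$ and $(p,r)=(1,2)$, where $\Psi=g_r$.

**Case $p+1=r\ge3$.** We show that the error grows by at most a constant factor over a long block of time. Put
$$\nu=\log(1/\eta),\qquad B=1+L(1+2L)^{1/r},\qquad\tau=\lfloor c\nu^{1/\alpha}\rfloor.$$
By Theorem 3.1, for $c$ small and $\nu$ large we have $\tau\ge1$ and
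$$2\Lambda'(1+B^2)\,\tau G(\tau)\,\eta^{1/(2r)}\le1.\tag{10}$$

Suppose $\|e_t\|\le E$ for all $t\le t_0$, where $\eta^{1/r}\le E\le\eta^{1/(2r)}$. We claim that $\|e_t\|\le BE$ for all $t\le\min\{t_0+\tau,T\}$.

By (8), $\|\Delta_t\|\le(1+2L)E^r\le1$ for $t<t_0$. Let $\tilde e$ be the deviation obtained by applying these perturbations before time $t_0$ and none afterwards. Then $\tilde e_{t_0}=e_{t_0}$, and (1) gives $\|\tilde e_t\|\le(B-1)E$ for all $t$.

Take $t_0<t\le t_0+\tau$, and assume the claim before time $t$. Since $\eta\le E^2$, (4) and (9) bound the remainders of both $e$ and $\tilde e$ at times $t_0,\dots,t-1$ by $\Lambda'(1+B^2)E^2$. Subtracting the two instances of (5) and using (10) gives
$$\|e_t-\tilde e_t\|\le2\Lambda'(1+B^2)\,\tau G(\tau)E^2\le E.$$
This proves the claim.

Apply the claim repeatedly, starting from $t_0=0$ and $E=\eta^{1/r}$. We obtain
$$\Gamma_T\le B^{\lceil T/\tau\rceil}\eta^{1/r}\le\eta^{1/(2r)},$$
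provided $\lceil T/\tau\rceil\log B\le\nu/(2r)$. This holds when $\nu\ge C_0T^{\alpha/(1+\alpha)}$. ∎

## B Proofs for Section 4

### B.1 Proof of Corollary 4.1

Fix a minimal $\eta/2$-cover of $\Pi$. Call an element $\pi$ of the cover *bad* if $\mathbb P_\xi(\ell_p(\xi;\pi)>\eta/2)>\delta/2$. A bad element has loss at most $\eta/2$ on all $n$ samples with probability at most $e^{-n\delta/2}$. By a union bound, with probability at least $1-\delta/2$ no bad element does so.

Since $\pi_\star\in\Pi$, the estimator $\hat\pi$ has zero loss on every sample. Its nearest cover element has loss at most $\eta/2$ on every sample, so on the event above it is not bad. Hence $\ell_p(\xi;\hat\pi)\le\eta$ with total probability at least $1-\delta$. Theorem 3.2 then gives $\Gamma_T\le\varepsilon$.

It remains to bound the covering numbers. In $\Pi_s$, derivatives of order at most $p$ are bounded and Lipschitz. Recording them to precision $c\eta$ on a grid of mesh $c\eta$ gives
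$$\log\mathcal N(\Pi_s,\eta/2)\le CT(T/\eta)^d\log(2/\eta).$$
For a $q$-parameter class, a grid in $\theta$ gives $\log\mathcal N(\Pi,\eta/2)\le q\log(C/\eta)$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

**The target map.** Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $h$ by $h(0)=0$ and
$$h'(y)=\omega(|y|)+(1-\omega(|y|))\,|y|^{1/r-1}.$$
Then $h$ is odd, increasing and $1$-Lipschitz, and each of its derivatives is bounded. We have $h(y)=y$ on $[-1,1]$. For $y\ge1$ we have $h'(y)\ge y^{1/r-1}$, and so $h(y)\ge y^{1/r}$. Integrating the bound $h'(y)\le2|y|^{1/r-1}$ gives
$$|h(y)-h(y')|\le4r|y-y'|^{1/r}.\tag{11}$$

For $M>0$ set
$$P_M(y)=e^{-bM}h\big(e^{(1+b)M}y\big).$$
Since $rb=1+b$, the map $P_M$ is $e^M$-Lipschitz and also satisfies (11). Moreover,
$$P_M(y)=e^My\ \text{ for }|y|\le e^{-(1+b)M},\qquad P_M(y)\ge y^{1/r}\ \text{ for }y\ge e^{-(1+b)M}.\tag{12}$$
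Its second derivative has order $e^{(2+b)M}$, so for large $M$ it cannot be used as a single step.

**The recursion.** We define a sequence $\mathcal A_M$ of scalar maps. For $M\le4$ it is the single map $P_M$, called a *leaf*. For $M>4$ put
$$(M',M'')=\begin{cases}\big(x_*^\alpha M,\ (1-x_*)^\alpha M\big),&r>2,\\ \big(M-\sqrt M,\ M-\sqrt M\big),&r=2.\end{cases}$$
Then $\mathcal A_M$ consists of $\mathcal A_{M'}$, followed by the *link*
$$V(y)=e^{-M''}P_M(e^{-M'}y),$$
followed by $\mathcal A_{M''}$. The recursion terminates. In both cases $M'+M''\ge M$, so
$$0<V'\le e^{M-M'-M''}\le1,\qquad|V''|\le\|h''\|_\infty\,e^{(2+b)M-2M'-M''}.\tag{13}$$

Call a composition of consecutive maps a *block*, and let $S_M$ be the full composition. It is odd and increasing. For $M>4$ let
$$w(M)=b\min\{M-M',M-M''\},$$
and let $w(M)=0$ otherwise. We prove by induction that:

1. every nonempty block of $\mathcal A_M$ is $e^M$-Lipschitz and satisfies (11);
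2. $S_M(y)=P_M(y)$ for $|y|\le e^{-(1+b)M+w(M)}$.

Both statements hold for leaves.

For statement 1, blocks inside $\mathcal A_{M'}$ or $\mathcal A_{M''}$ are covered by induction. Any other block has the form $W_2\circ V\circ W_1$, where $W_1$ is $e^{M'}$-Lipschitz and $W_2$ is $e^{M''}$-Lipschitz. Either may be the identity. Write
$$W_2\circ V\circ W_1=\big[W_2(e^{-M''}\,\cdot\,)\big]\circ P_M\circ\big[e^{-M'}W_1\big].$$
Both bracketed maps are $1$-Lipschitz, so the block inherits both bounds from $P_M$.

For statement 2, let $|y|\le e^{-(1+b)M+w(M)}$. Since $w(M)\le(1+b)(M-M')$, we have $|y|\le e^{-(1+b)M'}$. By induction and (12), $S_{M'}(y)=e^{M'}y$. The link then outputs $e^{-M''}P_M(y)$, whose magnitude is at most
$$e^{-M''-bM+w(M)}\le e^{-(1+b)M''}.$$
On this range $S_{M''}$ multiplies by $e^{M''}$. Hence $S_M(y)=P_M(y)$.

**Property (c).** On $(4,\infty)$, the function $bM-w(M)/r$ is continuous and lies between $bM/2$ and $bM$. For large $\lambda$ we can therefore choose $M\in[\lambda/b,2\lambda/b]$ with
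$$bM-w(M)/r=\lambda.$$
Since $w(M)\ge c\sqrt M$, we have $bM\ge\lambda+\kappa\sqrt\lambda$ for some $\kappa>0$. The range in statement 2 is exactly $|y|\le e^{-r\lambda}$.

If $|y|^{1/r}\ge e^{-\lambda-\kappa\sqrt\lambda}$, then $|y|\ge e^{-(1+b)M}$. Monotonicity and (12) give
$$|S_M(y)|\ge P_M\big(\min\{|y|,e^{-r\lambda}\}\big)\ge\min\{|y|^{1/r},e^{-\lambda}\}.$$
Also $S_M'(0)=e^M\ge e^\lambda$.

**Derivatives and length for $r>2$.** Leaves have bounded derivatives because $M\le4$. Equation (2) says that $2M'+M''=(2+b)M$, so by (13) the links do too. Let each scalar map $W$ act on $\mathbb R^2$ by $(y,z)\mapsto(W(y),0)$. Statement 1 gives (b).

For the length, note that
$$M^{1/\alpha}=(M')^{1/\alpha}+(M'')^{1/\alpha}.$$
Thus $M^{1/\alpha}$ is the sum of the corresponding quantities over all leaves. Each leaf contributes at least $4^{1/\alpha}\min\{x_*,1-x_*\}$. There are therefore $O(M^{1/\alpha})$ leaves, and one fewer link. This proves (a).

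**Derivatives and length for $r=2$.** Here (13) gives only $|V''|\le Ce^{3\sqrt M}$, so we spread each link over many steps. Let leaves act on $\mathbb R^2$ as before. Replace a link by $N=\lceil e^{3\sqrt M}\rceil$ copies of
$$(y,z)\mapsto\big(y,\ z+V(y)/N\big),$$
followed by $(y,z)\mapsto(z,0)$. These maps have bounded first and second derivatives, and together they send $(y,0)$ to $(V(y),0)$. So (c) is unchanged.

Any block of steps within one link is $2$-Lipschitz. A general block has up to three parts: steps within one link, a run that begins and ends with a leaf, and steps within another link. The middle part acts on $y$ as a block of the scalar sequence and sets $z$ to zero. Statement 1 therefore gives (b).

The length $\tau(M)$ satisfies
$$\tau(M)\le2\tau(M-\sqrt M)+3e^{3\sqrt M}.$$
Since $\sqrt{M-\sqrt M}\le\sqrt M-\frac12$ and $12e^{-3/2}+3\le6$, induction gives $\tau(M)\le6e^{3\sqrt M}$. This proves (a). ∎

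### C.2 Proof of Theorem 5.2

The upper bounds follow from Corollary 4.1, since $\log T=O(\Psi(T))$ when $p+1\le r$.

For the lower bound let $p+1\le r$. We use a state $(y,z)\in\mathbb R^2$ and a scalar input. Further state coordinates are mapped to zero, and further inputs are ignored. The coordinate $z$ is needed only when $(p,r)=(1,2)$.

If $p=0$, we carry out the construction with $r=1$ and with empty amplifiers. Lemma 5.1(b) and the displayed inequality in (c) then hold trivially, with $\kappa=1$. This suffices because (1) for $r=1$ implies (1) for every $r\ge1$.

**Step 1: scales.** Put $\varrho=(p+1)/r\le1$. Fix $\lambda_*\ge1$ large enough for Lemma 5.1 and such that
$$2\sum_{i\ge0}e^{-\kappa\sqrt{\lambda_*+i}/2}\le\frac1{20}.\tag{14}$$
For an integer $J$, define $\lambda_J=\lambda_*$ and $\lambda_j=(\lambda_{j+1}+1)/\varrho$ for $1\le j<J$. Then $\lambda_{J-i}\ge\lambda_*+i$.

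The system runs in rounds $j=0,\dots,J-1$. Round $j$ starts at time $t_j$, with $t_0=0$. It consists of one *control step*, followed by the amplifier with parameter $\lambda_{j+1}$.

The scales grow geometrically backwards if $\varrho<1$, and arithmetically if $\varrho=1$. By Lemma 5.1(a), the total duration satisfies
$$t_J\le\begin{cases}\lambda_1,&p=0,\\ C\lambda_1^{1/\alpha},&1\le p<r-1,\\ C\lambda_1^{1+1/\alpha},&2\le p=r-1,\\ e^{C\sqrt{\lambda_1}},&p=1,\ r=2.\end{cases}$$
Choose the largest $J$ with $t_J\le T$. Adding a round increases $\lambda_1$ by at most a constant factor. So, for large $T$,
$$\lambda_1\ge c\,\Psi(T).\tag{15}$$

**Step 2: a random instance.** Set
$$a=e^{-r\lambda_1},\qquad N=\lfloor a^{-1/s}\rfloor,\qquad K=e^{4r}.$$
Let $\mathcal D$ be uniform on the points $(i/N,0)$, $1\le i\le N$. Let $\zeta$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$. Let $\chi$ be smooth, odd and nondecreasing, equal to the identity on $[-1,1]$, and constant on $[2,\infty)$.

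Draw independent uniform signs $\beta_1,\dots,\beta_N$. Independently, draw $\theta_1,\dots,\theta_{J-1}$ i.i.d. uniform on $[-1,1]$. At control steps the expert is
$$\pi_{\star,0}(y,z)=a\sum_{i=1}^N\beta_i\,\zeta(Ny-i),\qquad\pi_{\star,t_j}(y,z)=\theta_j\,\chi(y)^{p+1}\quad(1\le j<J),$$
and the dynamics are
$$f_{t_j}(x,u)=\big(K(u-\pi_{\star,t_j}(x)),\,0\big).$$
At all other times the expert is zero and the input is ignored. Before time $t_J$ the dynamics at those times apply the appropriate amplifier map. From time $t_J$ on they are zero.

**Step 3: the assumptions hold.** Because $aN^s\le1$, all derivative bounds in Assumption 2.1 hold with a constant independent of $T$. The expert's state is zero from time $1$ onward.

In the perturbed closed loop, a control step outputs $(K\Delta,0)$ whatever the current state. Consider any time interval. The final state is one of the following:

- a block of one amplifier applied to the initial state;
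- a block of one amplifier applied to $(K\Delta_{t_j},0)$, where $t_j$ is the last control step in the interval;
- zero.

Blocks may be empty. In each case Lemma 5.1(b) gives (1) for all $L\ge L_0$, with $L_0$ independent of $T$.

**Step 4: the first error.** Fix any order-$p$ learner with $n\le N/2$. Near zero we have $\chi(y)^{p+1}=y^{p+1}$, whose derivatives of orders $0,\dots,p$ vanish at zero. The data therefore depend only on the sampled indices and their signs. In particular, they are independent of all $\theta_j$.

With probability at least $1/2$, the test index $i$ does not occur in the data. In that case $\beta_i$ is a uniform sign independent of the learner's first action $u_0$. At least one of $|u_0-a|$ and $|u_0+a|$ is at least $a$. Hence the event
$$\mathcal E=\{|u_0-\pi_{\star,0}(\xi)|\ge a\}$$
has probability at least $1/4$.

Let $y_j$ be the first coordinate of the learner's state at time $t_j$. On $\mathcal E$, Lemma 5.1(c) gives $|y_1|\ge e^{-\lambda_1}$.

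**Step 5: the error persists.** For $1\le j<J$, let $v_j=u_{t_j}/\chi(y_j)^{p+1}$, with $v_j=0$ if $y_j=0$. Put
$$Z_j=-\log\min\{1,|\theta_j-v_j|\}.$$
Condition on the data, the test state, the signs, the learner's randomness and $\theta_1,\dots,\theta_{j-1}$. These determine $v_j$, while $\theta_j$ remains uniform. Conditionally, therefore, $\mathbb P(Z_j>x)\le e^{-x}$ for $x\ge0$, and $\mathbb E e^{Z_j/2}\le2$.

Define $Q_1=0$ and $Q_{j+1}=\max\{0,Q_j+Z_j-3\}$. Then
$$\mathbb Ee^{Q_{j+1}/2}\le1+2e^{-3/2}\,\mathbb Ee^{Q_j/2},$$
so $\mathbb Ee^{Q_j/2}\le2$ for every $j$. By Markov's inequality and (14), the event
$$\mathcal F=\{Q_j\le\kappa\sqrt{\lambda_j}\text{ for all }1\le j\le J\}$$
has probability at least $19/20$.

We claim that on $\mathcal E\cap\mathcal F$,
$$|y_j|\ge e^{-\lambda_j-Q_j}\qquad(1\le j\le J).\tag{16}$$
Step 4 gives the case $j=1$. Suppose (16) holds at some $j<J$. Then $|\chi(y_j)|\ge e^{-\lambda_j-Q_j}$ as well. The control step outputs $y'=K\chi(y_j)^{p+1}(v_j-\theta_j)$. Since $\varrho\lambda_j=\lambda_{j+1}+1$,
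$$|y'|^{1/r}\ge e^{4-\varrho(\lambda_j+Q_j)-Z_j/r}\ge e^{-\lambda_{j+1}-(Q_j+Z_j-3)}\ge e^{-\lambda_{j+1}-Q_{j+1}}.$$
On $\mathcal F$, this places $y'$ in the range of Lemma 5.1(c), which gives (16) at $j+1$.

**Step 6: conclusion.** With probability at least $1/4-1/20=1/5$,
$$\Gamma_T\ge|y_J|\ge e^{-\lambda_*-\kappa\sqrt{\lambda_*}}=:2\varepsilon_0.$$
This probability is an average over admissible instances, so the bound holds for at least one fixed instance. For $\varepsilon\le\varepsilon_0$ we conclude that $n_p(T,\varepsilon)>N/2$. By (15), $\log(N/2)\ge c\Psi(T)$ for large $T$. ∎

### C.3 Proof of Corollary 5.3

The upper bound is Corollary 4.1. For the lower bound, we change only the number $N$ of bumps and their parametrization in Appendix C.2.

Since $\varrho<1$, we have $J=O(\log T)$, so we may assume $q\ge2J$. Reserve $J$ parameters for the $\theta_j$. Put $B=\lfloor\lambda_1\rfloor$ and $N=B(q-J)$, and split the bumps into $q-J$ groups of size $B$.

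Choose a smooth curve $[-1,1]\to[-1,1]^B$ that passes through every sign vector and has speed at most $C2^B$ in the sup norm. Each remaining parameter selects a point on this curve, which supplies the coefficients $\beta_i$ of one group. Every sign pattern is then realized in the class.

The state derivatives of $\pi_{\star,0}$ through order $s$ are bounded by $CaN^s$ and are $Ca2^BN^s$-Lipschitz in the parameters. Since $q\le T$ and $\lambda_1\ge cT^\alpha$, we have $N^s\le e^{\lambda_1}$ for large $T$. Hence
$$a2^BN^s\le e^{(2-r)\lambda_1}\le1.$$
So this is a $q$-parameter class, and Steps 3–6 apply unchanged. They give $n>N/2\ge cqT^\alpha$. ∎

### C.4 Proof of Proposition 5.4

**(a)** First clip each coordinate of $f_t$ by $R\chi(\cdot/R)$. Choose the constant $R\ge1$ larger than every state reached under the perturbations allowed in Assumption 2.2. The dynamics become bounded, their derivatives remain bounded, and (1) is unaffected.

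The amplifier maps remain odd and coordinatewise nondecreasing. Their trajectories from $(y,0)$ with $|y|\le1$ are unchanged. So Lemma 5.1(c) and the proof of (16) still hold.

Now add a clock coordinate $\vartheta$, initially zero. Update it by a smooth function with bounded derivatives that equals $4t+4$ on each interval $[4t-1,4t+1]$. Take a smooth $\psi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For the original coordinates, use the dynamics and expert
$$\sum_{t<T}\psi(\vartheta-4t)f_t(x,u),\qquad\sum_{t<T}\psi(\vartheta-4t)\pi_{\star,t}(x).$$
These are time-invariant and satisfy Assumption 2.1. A clock perturbation of size at most $1$ disappears in one step and affects nothing else, so (1) holds. All derivatives of the expert involving $\vartheta$ vanish on the data, so the learner gains no information.

**(b)** A control step erases any state perturbation, which settles $p=0$. Let $r>2$, and consider a block of $t\ge2$ maps within an amplifier.

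The smallest $\mathcal A_M$ in the recursion that contains the block has its central link inside the block. Since $t\le CM^{1/\alpha}$, (13) shows that this link is $e^{-ct^\alpha}$-Lipschitz. Apply (11) to the parts of the block before and after it. A state perturbation of size $\rho\le1$ then has effect at most
$$C\min\{\rho^{1/r},e^{-ct^\alpha}\}$$
after $t$ steps, with constants independent of $T$.

**(c)** The upper bound for $p=0$ in Appendix A.2 does not use stability, and it applies at every order. The lower bound for $p=0$ is already proved.

For $1\le p<r-1$, replace $\mathcal A_{M''}$ in the recursion by $\lceil M''\rceil$ equal linear maps of total gain $e^{M''}$. The length now satisfies $\tau(M)\le\tau(x_*^\alpha M)+CM$, so it is $O(M)$.

The proof of statement 2 in Appendix C.1 is unchanged. The proof of statement 1 still applies to blocks that start with the first map. Only these blocks arise in (1) from time zero, because time zero is a control step. Appendix C.2 now gives $\lambda_1\ge cT$.

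**(d)** In the recursion take $M'=M''=\gamma M$, where
$$\gamma=\frac{\sigma+(\sigma-1)b}{\sigma+1}.$$
We have $\gamma\in(\frac12,1)$ because $2\le\sigma<r$. The $j$th derivative of a link is bounded by
$$\|h^{(j)}\|_\infty\exp\big([\,j+(j-1)b-(j+1)\gamma\,]M\big).$$
The bracket is increasing in $j$ and vanishes at $j=\sigma$. All maps therefore have uniformly bounded derivatives of orders $1,\dots,\sigma$. So do the control steps, since $\sigma\le s$.

The proofs of Lemma 5.1(b) and (c) are unchanged. The length satisfies $\tau(M)=2\tau(\gamma M)+1$, so it is polynomial in $M$. Appendix C.2 then gives $\lambda_1\ge T^c$ for large $T$, and the claim follows after decreasing $c$. ∎
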